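# Network Induction from Arbitrary Matroids Admits No Size Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

An M-convex function can be produced from a matroid, or from any integral base set, by induction through a network with linear costs. We show that the size of the network cannot be bounded in terms of the number of variables, even if the base set is chosen freely and its size is not counted. There is a (very large) constant $k$ such that, for every $m$, some M-convex function with domain in $\{0,1\}^k$ is induced from a binary matroid with $\mathrm{O}(m)$ arcs, while every network inducing it exactly from any integral base set has at least $m$ arcs. Hence the contracted set of an R-minor valuated matroid cannot be bounded in terms of the ground set. We also show that the R-minor valuated matroids on $k$ elements do not form a finite union of convex sets.

**Keywords:** valuated matroid, M-convex function, network induction, submodular flow.

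## 1 Introduction

Valuated matroids, due to Dress and Wenzel [1], and M-convex functions, due to Murota [8], are defined by an exchange inequality. A function $f:\mathbf Z^S\to\mathbf R\cup\{+\infty\}$ is M-convex if it satisfies:

**(M-EXC)** Whenever $f(x),f(y)$ are finite and $x(u)>y(u)$, some $v$ with $x(v)<y(v)$ has
$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).$$

An *integral base set* is a nonempty set whose indicator function is M-convex. A *valuated matroid* is the negative of an M-convex function with domain in $\{0,1\}^S$.

Networks turn base sets into functions. Let $(V,A)$ be a digraph with integer (possibly infinite) lower and upper capacities and real costs $\gamma$. Let $S\subseteq V$ be a set of terminals and $B\subseteq\mathbf Z^V$ an integral base set. Extending $x\in\mathbf Z^S$ by zeros, put
$$f(x)=\inf\{\langle\gamma,\varphi\rangle\mid \varphi\in\mathbf Z^A\text{ obeys the capacities},\ x-\partial\varphi\in B\},\tag{1}$$
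where $\partial\varphi$ is the net outflow. We call these data a *presentation* of $f$. The following is a case of Murota's induction theorem [8], for which Shioura [10] gave an algorithmic proof.

**Theorem 1.1** *A function defined by (1) satisfies (M-EXC) unless it takes the value $-\infty$.* ■

It is natural to ask which functions have a presentation, and how large the presentation has to be. Husić, Loho, Smith and Végh [5] studied this for valuated matroids. Take a weighted bipartite graph with parts $S\cup W$ and $U$, and a matroid on $U$. Let $g(X)$ be the maximum weight of a matching of $X\cup W$ onto a base. Such a function $g$ is called *R-minor*, and $W$ is its *contracted set*. They proved that this class is closed under minors, duality and network induction, but does not contain all valuated matroids. For $W=\emptyset$ they obtained representations of polynomial size. They pointed out that their counting argument does not extend to the whole class, because it has no control over $|W|$.

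The unweighted case suggests that such control might exist. Without costs, no network is needed, since the induced set is itself a base set. Even if no matroid is allowed at the entrance, $\mathrm O(|S|^3)$ vertices suffice for a gammoid, by Kratsch and Wahlström [6]. We show that with costs there is no bound at all.

**Theorem 1.2** *There is a constant $k$ such that, for every $m\ge 1$, some valuated matroid $g$ on $k$ elements has the following properties.*

(a) *It has an R-minor representation with a binary matroid, $\mathrm O(m)$ vertices and edges, and integer weights of absolute value $\mathrm O(m)$.*

(b) *Every presentation of $-g$, with any integral base set and any real costs, has at least $m$ arcs.*

(c) *Every R-minor representation of $g$, with any matroid, has $|W|\ge m$.*

Fink and Olarte [3] showed that transversality of a connected valuated matroid can be read from its matroid subdivision. The R-minor class behaves differently.

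**Theorem 1.3** *For the same $k$, the R-minor valuated matroids on $k$ elements do not form a finite union of convex sets. Moreover, there are two valuated matroids on $k$ elements with the same regular subdivision, exactly one of which is R-minor.*

The constant $k$ comes from a graph of large girth, and we make no attempt to reduce it. Eppstein and Vazirani [2] and Wahlström [11] asked a related question on weighted matching-mimicking networks. There neither the given instance nor its replacement contains a matroid, and we make no claim about that question.

The proof studies walks made of the two basic moves in Shioura's algorithm, flow exchanges and base exchanges. Our binary matroid contains long sequences of cancellations, each between two paths. Finitely many values of the function force any presentation that reproduces one cancellation to reproduce the next. The costs drift along the sequence, which prevents a base exchange from being used for two of them. In the competing base set we use only consequences of the exchange axiom, chiefly a three-term relation similar to the gaussoid axioms of Lněnička and Matúš [7].

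Section 2 derives both theorems from a statement about one family of functions. Section 3 constructs the family, and Section 4 analyzes its presentations.

## 2 The Proof of the Main Theorems

Let $\mathcal N=\{n\in3\mathbf Z\mid n\ge10^4\}$.

**Theorem 2.1** *There are finite sets $T\subseteq S$ and functions $f_n$ $(n\in\mathcal N)$, with domains in $\{\chi_T-\chi_X\mid X\subseteq S\}$, such that:*

(i) *The function $g_n(X)=-f_n(\chi_T-\chi_X)$ has an R-minor representation with a binary matroid, $\mathrm O(n)$ vertices and edges, and half-integer weights of absolute value $\mathrm O(n)$.*

(ii) *Every presentation of $f_n$ contains $n$ pairwise vertex-disjoint arcs.*

(iii) *If $0<\theta<1$ and $(1-\theta)n_1+\theta n_2\notin\mathbf Z$, then $(1-\theta)f_{n_1}+\theta f_{n_2}$ has no presentation.*

Part (i) is proved in Section 3.1, and the other parts in Section 4.4.

**Proof of Theorem 1.2:** The substitution $x\mapsto\chi_T-x$ preserves presentations: reverse all arcs and replace $B$ by $\chi_T-B$. An R-minor representation of $g$ gives a presentation of $-g$: direct the edges towards $U$, give them capacities $[0,1]$, negate the weights, and take $B=\{\chi_J-\chi_W\mid J\text{ a base}\}$. Every arc of this presentation meets $S\cup W$. Thus (ii) gives $|W|\ge n-|S|$ for $g_n$. Put $k=|S|$ and $g=2g_n$, where $n\in\mathcal N$ is least with $n\ge m+k$. ■

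**Proof of Theorem 1.3:** By (iii), the segment between $g_{n_1}$ and $g_{n_2}$ contains a function that is not R-minor whenever $n_1\ne n_2$. So a convex subset of the class contains $g_n$ for at most one $n$.

There are finitely many regular subdivisions, so two of the $g_n$ have the same domain and subdivision. Every function on the segment between them has that subdivision too. It is therefore a valuated matroid, since these are characterized by all cells being matroids [8]. ■

## 3 A Construction

We recall three standard facts on submodular flows [4, 9]. Let $\varphi$ be feasible for $x$ in (1), and put $b=x-\partial\varphi$. The *auxiliary graph* consists of the residual arcs of $\varphi$, together with an *exchange arc* $(u,v)$ of cost $0$ whenever $b+\chi_u-\chi_v\in B$. Given a potential $p$, the *length* of an arc $(u,v)$ is its cost plus $p(u)-p(v)$.

**(F1)** The flow $\varphi$ is optimal if and only if some $p$ makes all lengths nonnegative. For the exchange arcs this says that $b$ minimizes $\langle p,\cdot\rangle$ on $B$. These minimizers form a base set.

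**(F2)** If $\varphi$ is optimal and $u,v\in S$, then $f(x+\chi_u-\chi_v)-f(x)$ is the least cost of a $u$–$v$ path in the auxiliary graph.

**(F3)** Exchange arcs are transitive. If $(u_i,v_i)$ are vertex-disjoint exchange arcs and no $(u_i,v_j)$ with $i<j$ is an exchange arc, then $b+\sum_i(\chi_{u_i}-\chi_{v_i})\in B$.

### 3.1 The Network

Fix $n\in\mathcal N$, and put $\lambda=100$ and $H=1000n$. Define
$$\kappa_i=\begin{cases}+1&(0\le i\le4\text{ or }22\le i\le26),\\-1&(5\le i\le21),\end{cases}\qquad d_0=-\tfrac72,\quad d_{i+1}=d_i-\kappa_i .$$
Then $d_{27-i}=-d_i$ and $|d_i|\le17/2$.

**Sheets.** A *sheet* is the following acyclic digraph. Its *nodes* are the pairs $\nu=(i,s)$ with *layer* $i\in\{0,\dots,27\}$ and *time* $t(\nu)=s\in\mathbf Z$. The *height* of a node is
$$p(i,s)=(\tfrac{27}2-i)H+d_is .$$
The *long edges* are
$$(0,s)\to(1,s),\qquad(i,s)\to(i+1,s\pm\lambda)\ \ (1\le i\le25),\qquad(26,s)\to(27,s),$$
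and the *short edges* are $(0,s)\to(0,s+2\lambda)$ and $(27,s+2\lambda)\to(27,s)$.

The length of an edge is its drop in height. Short edges have length $7\lambda$. A long edge leaving layer $i$ has *drift* $\kappa_i$: shifting it in time by $r$ adds $\kappa_ir$ to its length. Its length is within $3n/2$ of $H$ at times in $[-2\lambda,n+2\lambda]$, and within $3n$ of $H$ at times in $[0,2n]$.

Nodes in layers $1,\dots,26$ are *interior*, and the others are *end nodes*. For an interior node $\mu=(i,s)$ put $\mu^\circ=(i,s-2\lambda)$ and
$$\mu^\uparrow=\begin{cases}(i-1,s-\lambda)&(i>1),\\(0,s-2\lambda)&(i=1),\end{cases}\qquad
\mu^\downarrow=\begin{cases}(i+1,s-\lambda)&(i<26),\\(27,s-2\lambda)&(i=26).\end{cases}$$
There are exactly two paths from $\mu^\uparrow$ to $\mu^\downarrow$, one through each of the *middle nodes* $\mu^\circ$ and $\mu$. They are the *sides* of the *cell* of $\mu$.

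The path from $\mu^\uparrow$ to $\mu$ is the *in-link* of $\mu$, and the path from $\mu$ to $\mu^\downarrow$ is its *out-link*. The long edge at an end node is its out-link (layer 0) or its in-link (layer 27). Every long edge is a link. Each link $\nu\Rightarrow\mu$ contains exactly one long edge, whose drift is the drift of the link.

**Wires and bundles.** Call layer $i$ *upper* if $i\equiv0,1\pmod4$, and *lower* otherwise. Consider the multigraph with one central vertex and six outer vertices $(\text{kind},r)$, where the kind is upper or lower and $r\in\mathbf Z/3$. For each pair $(i,r)$ it has an edge with that label from the center to $(\text{kind of }i,r)$. Fix a finite cover $\Gamma$ of this multigraph with girth greater than $100$. Such a cover exists because free groups are residually finite, and it does not depend on $n$.

Take one sheet for each vertex of $\Gamma$ over the center. The other vertices of $\Gamma$ are *wires*. Node $(i,s)$ of a sheet belongs to the wire joined to that sheet by the edge labelled $(i,s\bmod 3)$. Order the nodes of a wire *chronologically*: first by time, then by increasing layer on an upper wire and by decreasing layer on a lower wire.

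The three wires containing layer 0 of a sheet form a *bundle*, and so do the three wires containing layer 27. The bundles partition the wires, and short edges stay inside bundles. Let $\Delta$ be the directed distance between bundles, counted in long edges.

**Pieces.** The network $N_n$ uses the nodes with times in $[-2\lambda,n+2\lambda]$. Those with times in $[0,10\lambda]$ are *seeds*, and those with times outside $[0,n]$ are *stubs*. The remaining nodes of a wire form its *trunk*. We add three nodes $\top,o,\bot$ of heights $20H,0,-20H$. We also add the edge $\top\to\bot$, and edges $\top\to\nu\to\bot$ for $\nu=o$ and for every seed $\nu$.

Each node $\nu$ gives two vertices of potential $p(\nu)$, a *tail* $\nu^-$ and a *head* $\nu^+$, except that $\top$ is only a tail and $\bot$ only a head. Let $M$ be the matrix over $\mathbf F_2$, with rows indexed by tails and columns by heads, having ones at $(\nu^-,\nu^+)$ and at $(\nu^-,\mu^+)$ for the edges $\nu\to\mu$. Put
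$$B=\{\chi_I-\chi_J\mid M[I,J]\text{ is nonsingular}\}.$$

Direct lower wires chronologically and upper wires in the opposite direction. If $\mu$ immediately follows $\nu$ on a trunk, add an arc $(\nu^+,\mu^-)$ with capacities $[0,1]$ and cost $p(\mu)-p(\nu)$.

A *piece* is a trunk, a single seed, a single stub, or $o$. The set $S$ consists of $\top,\bot$ and the first tail and last head of each piece. Let $T$ be the set of tails in $S$. These sets are independent of $n$ if the late stubs are indexed by $s-n$. Let $f_n$ be the function (1).

**Proof of Theorem 2.1(i):** Let $U$ be the set of all tails and heads, with the binary matroid of $[\,\mathrm{Id}\mid M\,]$. Its bases consist of the tails outside $I$ and the heads in $J$, for $M[I,J]$ nonsingular. Each vertex of $N_n$ is either a terminal meeting no arc or an end of exactly one arc. For each arc $(\nu^+,\mu^-)$, create an element of $W$. Join it to $\nu^+$ with weight $p(\nu)-p(\mu)$ and to $\mu^-$ with weight $0$. The two edges correspond to flow $1$ and flow $0$. Finally, join a copy of each terminal to that terminal with weight $0$. ■

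The construction has a *symmetry*: reverse all edges and arcs, negate heights, and replace layer $i$ by $27-i$. This exchanges upper and lower wires and gives a network of the same form. We use the mirror image of each statement below without a separate proof.

### 3.2 Distances

At the zero flow, each piece is a path of length zero in the auxiliary graph. A piece is *open* if one unit has been sent along this path, which reverses it, and *closed* otherwise. A *state* specifies which pieces are open. In an open piece the roles of tails and heads are exchanged.

**Lemma 3.1** *In any state, an exchange arc goes from the current tail of $\nu$ to the current head of $\mu\ne\nu$ if and only if the number of paths from $\nu$ to $\mu$ with all inner nodes open is odd. There are no other exchange arcs between distinct nodes.*

**Proof.** Only a current tail can increase its coordinate within $B$, and only a current head can decrease it. Let $X$ be the set of open nodes other than $\nu,\mu$. The arc exists if and only if $M[X+\nu,X+\mu]$ is nonsingular. The edges form an acyclic graph, so the nonzero terms of this determinant correspond to the stated paths. ■

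Thus all lengths are nonnegative, and every state is optimal. Let $D(\pi,\pi')$ be the least length of a walk from a piece $\pi$ to a piece $\pi'$. We also allow $\top$ and $\bot$ as arguments. Since pieces are paths of length zero, $D$ is a distance between two terminals.

**Lemma 3.2** *If all pieces are closed, then:*

(a) *For distinct pieces of wires, $D\ge7\lambda$ and $D\ge(H-3n/2)\Delta$. No walk joins $o$ to another piece in either direction.*

(b) *For $\nu$ a seed or $o$, the distances $D(\top,\bot)$, $D(\top,\nu)$ and $D(\nu,\bot)$ equal the corresponding drops in height.*

(c) *For a long edge $\nu\to\mu$ between seeds, $D(\nu,\mu)=p(\nu)-p(\mu)$. The sum of the distances along a sequence of pieces from $\nu$ to $\mu$ is larger if the sequence changes piece at least twice.*

*If only $\nu$ is open, where $\nu$ is a seed or $o$, then:*

(d) *The distance $D(\top,\bot)$ exceeds the drop in height. So do $D(\top,\mu)$ for a long edge $\nu\to\mu$ and $D(\mu,\bot)$ for a long edge $\mu\to\nu$, where $\mu$ is a seed.*

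**Proof.** By Lemma 3.1, a walk expands into edges and moves along pieces. The current head of a one-node piece is a dead end, and its current tail cannot be entered. This gives (a) and (b).

Let $\nu\to\mu$ be a long edge. Suppose a sequence contains an edge leaving $\nu$ and a later edge entering $\mu$. Either both are long, or one of them is $\nu\to\mu$ itself. In both cases the total length exceeds $p(\nu)-p(\mu)$. This proves (c).

In (d), opening $\nu$ cancels the arcs from $\top$ to $\bot$ and to $\mu$. A walk to either target must therefore begin by passing through $\nu$ to a trunk. To reach $\bot$ it must pass through $\nu$ again. To reach $\mu$ it needs a later edge entering $\mu$. Both cases give a strict inequality, and the last assertion is the mirror image. ■

Let $\overline N_n$ be obtained by adding arcs of length zero that join the seeds and the trunk of each wire, in order, into one path. This path is the *line* of the wire. All added arcs join terminals.

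In $\overline N_n$ we open or close whole bundles, including their stubs and added arcs. A bundle has *sign* $-1$ if its lines currently run chronologically, and sign $+1$ otherwise. Thus an upper bundle is open at sign $-1$, and a lower bundle at sign $+1$. A move along a line is a *ride*.

A *route* is a sequence of paths in sheets, joined by rides, subject to the following conditions.

- Each path is a link, except that one may be a side of a cell. There are at most six long edges and two short edges in total.
- Each ride goes from the end of one path to the next node of a specified different layer on the same wire. The following path starts there.
- The *charge* is $0$ at the start and increases by the drift at each long edge. It stays in $[-2,2]$.
- A bundle met at nonzero charge has the sign of that charge. For a cell, this is required of the bundles of both middle nodes.

By the girth of $\Gamma$, bundles met after different numbers of long edges are distinct, and so are the two middle bundles of a cell. Hence the requirements on signs never conflict. We allow routes at arbitrary times.

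**Lemma 3.3** *Let a route of length $\ell$ end at a node $\mu$ with charge $K$. In a state with the required signs, consider a walk in $\overline N_n$ from the line of the first wire of the route to a line or stub $\pi$ in the bundle of $\mu$.*

(a) *Let $K=0$. If $\pi$ belongs to the wire of $\mu$, the walk has length at least $\ell$. If it belongs to another wire and the route ends with a long edge, the length is at least $\ell+7\lambda$.*

(b) *If $K=\pm1$ and $\pi$ is a stub of the wire of $\mu$, the length is at least $\ell+K(t(\pi)-t(\mu))$.*

(c) *Let $K=0$ and let $\pi$ be the line of the wire of $\mu$. The length exceeds $\ell$ if the route contains a side of a cell with middle charge $\pm1$, or a two-edge link whose short edge lies in a closed bundle of nonzero charge.*

**Proof.** For an edge or ride from time $s$ and charge $C$ to time $s'$ and charge $C'$, define its *weight* as its length plus $Cs-C's'$.

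A ride has weight $|C||s'-s|$. A long edge leaving layer $i$ has weight $H+(d_i+C)(s-s')$. A short edge has weight at least $3\lambda$, and exactly $7\lambda$ if $C=0$. All weights are invariant under shifts in time. If the route has $q$ long edges, its weight is $\ell-Kt(\mu)$, which is within $100\lambda\le n$ of $qH$.

Expand the walk into edges and rides. If it has more than $q$ long edges, its length is at least $(q+1)(H-3n/2)$, which exceeds all the asserted bounds. Otherwise it stays within distance $26$ of its first wire in $\Gamma$, and this part of $\Gamma$ is a tree. The walk must therefore cross the sheets of the route in order, between the same connecting wires.

These crossings account for all $q$ long edges. In each of these sheets the walk uses shifted copies of the edges of the route, or of the other side of the cell. The two sides have equal weight. Any further edges are short.

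On a connecting wire, the walk must get from the same arrival layer to the same departure layer as the route. An excursion along short edges returns to the layer at which it left. So the rides on this wire weigh at least as much as the ride of the route.

Consequently the weight of the walk is at least that of the route. This proves (b) and the first part of (a). In the second part of (a), the walk needs an extra short edge at charge $0$.

In (c), equality would exclude extra short edges. It would also exclude rides at nonzero charge inside a link or a side, since such a ride covers a full period. A short edge and its adjacent long edge cannot be joined without a ride at a closed node. This settles the second case.

In the first case, the same reasoning applies if the middle bundles are closed. Suppose they are open. If the middle layer is 1, its charge is $-1$, so the bundle of layer 0 has charge $-2$ and is open too. Layer 26 is symmetric. Thus equality requires a single exchange arc from the top to the bottom of a shifted cell. Its ends are on lines, so both sides of the cell are present in $N_n$. All inner nodes of both sides are open, and Lemma 3.1 excludes this arc. ■

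## 4 Analysis of a Presentation

Let $N'$ be a presentation of $f=(1-\theta)f_{n_1}+\theta f_{n_2}$, where $0<\theta<1$. Put $n=(1-\theta)n_1+\theta n_2$ and $H=1000n$. We treat together the two cases $n_1=n_2$ and $n\notin\mathbf Z$. Put $s^*=n$ in the first case and $s^*=\lfloor2n\rfloor$ in the second.

Heights of nodes now refer to this $H$. Potentials of terminals and times of stubs are the corresponding weighted averages. In both cases, no stub has an integer time in $[0,s^*]$.

### 4.1 Steps

Choose an optimal flow of $N'$ for $x=0$, with base point $b\in B'$. By (F2), every path between terminals has nonnegative length with respect to their potentials. These potentials therefore extend to a potential $p$ as in (F1). Indeed, adding arcs $(u,v)$ of cost $p(v)-p(u)$ between all terminals creates no negative cycle.

For each piece, (F2) gives a path of length zero between its terminals in $N'$. Choose one with the fewest arcs, and give it the name of the piece. These paths are vertex-disjoint, because distinct pieces have positive distance.

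The exchange arcs on these paths are *steps*. A step $\sigma=(\sigma^-,\sigma^+)$ has the same potential $p(\sigma)$ at both ends. By transitivity and minimality, steps are vertex-disjoint. An exchange arc of length zero from $\sigma^-$ to $\tau^+$, with $\tau\ne\sigma$, is possible only if $\tau$ precedes $\sigma$ on the same closed piece.

Apply (F3) to the $p$-minimizers of $B'$. For every set $X$ of steps, it shows that
$$b_X=b+\sum_{\sigma\in X}(\chi_{\sigma^-}-\chi_{\sigma^+})$$
is a $p$-minimizer. Hence each state defines an optimal flow of $N'$, with the same potential $p$.

By (F2), distances between terminals in each state are the weighted averages of those in $N_{n_1}$ and $N_{n_2}$. So **Lemma 3.2 holds in $N'$**. Add the same arcs as before to obtain $\overline N'$ and its lines. A walk in $\overline N'$ splits at the added arcs into walks between terminals. Replacing these by shortest walks in $N_{n_1}$ and $N_{n_2}$ shows that **Lemma 3.3 holds in $\overline N'$**.

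For distinct steps $\sigma,\tau$, write
$$[\sigma,\tau\mid X]\quad\text{if}\quad b_{X-\sigma-\tau}+\chi_{\sigma^-}-\chi_{\tau^+}\in B'.$$
If $X$ is the set of steps on open pieces, this says that there is an exchange arc from the current tail of $\sigma$ to the current head of $\tau$. Its length is $p(\sigma)-p(\tau)$. We also use this notation for a vertex $u$ outside the steps under consideration, with $u^-=u^+=u$. If $X$ contains all or none of the steps of a bundle, it determines the sign of that bundle.

Write $\sigma\succeq\tau$ if $\sigma=\tau$ or a chain of relations $[\cdot,\cdot\mid\emptyset]$ leads from $\sigma$ to $\tau$. This is a partial order on the steps, with the following property.

**(Z)** If $\sigma\succeq\tau$ are distinct and have equal potential, they lie on one piece, which passes first $\sigma$ and then $\tau$ when open.

**Lemma 4.1** (a) *For a step $\rho\ne\sigma,\tau$ and a set $Z$ avoiding all three, it is impossible that exactly one of the following holds:*
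$$[\sigma,\tau\mid Z],\qquad[\sigma,\tau\mid Z+\rho],\qquad[\sigma,\rho\mid Z]\text{ and }[\rho,\tau\mid Z].$$

(b) *If $[\sigma,\tau\mid X]$ holds and $[\sigma,\tau\mid Y]$ fails, some $\rho\in X\triangle Y$ satisfies $[\sigma,\rho\mid Z]$ and $[\rho,\tau\mid Z']$. Here $Z$ agrees with $X$ outside $(X\triangle Y)+\tau$, and $Z'$ agrees with $X$ outside $(X\triangle Y)+\sigma$.*

(c) *For steps, $[\sigma,\tau\mid X]$ implies $\sigma\succeq\tau$.*

**Proof.** Since $b_Z,b_{Z+\rho}\in B'$, the three assertions in (a) say that the following pairs, respectively, lie in $B'$:
$$\{b_Z+\chi_{\sigma^-}-\chi_{\tau^+},\ b_{Z+\rho}\},\qquad\{b_{Z+\rho}+\chi_{\sigma^-}-\chi_{\tau^+},\ b_Z\},$$
$$\{b_Z+\chi_{\sigma^-}-\chi_{\rho^+},\ b_Z+\chi_{\rho^-}-\chi_{\tau^+}\}.$$
A simultaneous exchange applied to one pair produces one of the others. For (b), change $X$ into $Y$ one step at a time, and apply (a) when the relation first fails. Part (c) follows from (a) by induction on $|X|$. ■

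We often repeat (b) with $\sigma$ fixed, replacing $\tau$ by $\rho$. This moves strictly upwards in $\succeq$, so it terminates. It ends with a relation that holds for all the sets $X$ under consideration. The same can be done with $\tau$ fixed.

### 4.2 The Seeds

**Lemma 4.2** *There are a constant $c$ and a step $\hat\nu$ on each seed $\nu$ such that $p(\hat\nu)=p(\nu)+c$. Moreover, $[\hat\nu,\hat\mu\mid X]$ holds for every long edge $\nu\to\mu$ between seeds and every $X$.*

**Proof.** We work in $N'$. Let $Q$ be a shortest $\top$–$\bot$ path with all pieces closed, and let $\nu$ be a seed or $o$. By Lemma 3.2(d), opening $\nu$ destroys $Q$. So either $Q$ has a vertex on $\nu$, or an exchange arc $(u,v)$ of $Q$ disappears. In the second case, repeated use of Lemma 4.1(b) gives steps $\rho_1\succeq\rho_2$ of $\nu$ such that
$$[u,\rho_1\mid Z]\text{ and }[\rho_2,v\mid Z]\quad\text{for all sets }Z\text{ of steps of }\nu.\tag{2}$$

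In either case, $\nu$ can be entered and left at a vertex or an arc of $Q$. No walk joins $o$ and a seed in either direction. It follows that none of these pieces meets $Q$, and that all of them use the same arc $(u,v)$.

Let $c$ be the cost of $Q$ up to $u$. Its cost after $v$ is $-c$. Lemma 3.2(b) gives
$$p(\rho_1)\le p(\nu)+c\le p(\rho_2),$$
so equality holds. If $\rho_1\ne\rho_2$, open $\nu$ and ride from $\rho_1$ to $\rho_2$, using (Z). This contradicts Lemma 3.2(d). Put $\hat\nu=\rho_1=\rho_2$.

Now let $\nu\to\mu$ be a long edge between seeds. The words "before" and "after" will refer to closed pieces.

*Claim.* If $\sigma\in\nu$ and $\tau\in\mu$ have the potentials of $\hat\nu$ and $\hat\mu$, and $[\sigma,\tau\mid\emptyset]$, then $\sigma$ is not before $\hat\nu$ and $\tau$ is not after $\hat\mu$.

Suppose $\sigma$ is before $\hat\nu$. Repeating Lemma 4.1(b) gives $\sigma'\preceq\sigma$ on $\nu$ with an arc to $\tau$ also when $\nu$ is open. By Lemma 3.2(c), $\sigma'$ has the same potential as $\sigma$, so it too is before $\hat\nu$. With $\nu$ open, follow $Q$ to $u$, enter at $\hat\nu$, ride to $\sigma'$, and leave for $\tau$. This contradicts Lemma 3.2(d). The other assertion is symmetric, and the claim follows.

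By Lemma 3.2(d), opening $\nu$ destroys $[u,\hat\mu\mid\emptyset]$. As in (2), we obtain steps $\sigma_1\succeq\sigma_2$ of $\nu$, with arcs from $u$ to $\sigma_1$ and from $\sigma_2$ to $\hat\mu$ in both states of $\nu$. Lemma 3.2(b),(c) give $p(\sigma_1)\le p(\hat\nu)\le p(\sigma_2)$, so the three potentials agree.

The step $\sigma_1$ is not after $\hat\nu$, since otherwise a ride from $\sigma_1$ to $\hat\nu$, followed by the arc to $v$, contradicts Lemma 3.2(d). By the claim and (Z), $\sigma_1=\sigma_2=\hat\nu$. Thus $[\hat\nu,\hat\mu\mid\emptyset]$.

If this relation failed for some $X$, Lemma 4.1 would give a chain of at least two relations $[\cdot,\cdot\mid\emptyset]$ from $\hat\nu$ to $\hat\mu$. By Lemma 3.2(c), the chain changes piece only once, and its other arcs have length zero. By (Z), its arc from $\nu$ to $\mu$ contradicts the claim. ■

From now on, $h(\sigma)=p(\sigma)-c$ is the *height* of a step, and all walks are in $\overline N'$.

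### 4.3 Locating a Step

Let $\nu\Rightarrow\mu$ be a link of drift $\kappa$.

- If a step $\hat\nu$ has been chosen, a step $\tau$ is an *entry* for the link if $[\hat\nu,\tau\mid X]$ for every $X$ giving sign $-\kappa$ to the bundle of $\nu$.
- If $\hat\mu$ has been chosen, $\tau$ is an *exit* for the link if $[\tau,\hat\mu\mid X]$ for every $X$ giving sign $\kappa$ to the bundle of $\mu$.

We maintain a set of *settled* nodes, with times in $[0,s^*]$, and a step $\hat\mu$ for each settled node $\mu$. They satisfy:

**(S1)** $\hat\mu$ lies on the line of the wire of $\mu$, and $h(\hat\mu)=p(\mu)$.

**(S2)** On each line these steps occur in the same order as their nodes.

**(S3)** $\hat\mu$ is an entry for the in-link of $\mu$ and an exit for its out-link, where these exist. For a seed, this is required only if the link is a single edge between seeds.

By Lemma 4.2, all seeds can be settled. A settled node $\nu$ is *ready* if $t(\nu)\ge3\lambda$ and all interior nodes with times in $[0,t(\nu)+6]$ are settled.

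An *approach* to $\nu$ with charge $K$, where $|K|\le2$, is an initial part of a route that ends at $\nu$. It consists of $|K|$ edges of drift $\operatorname{sgn}K$, each followed by a ride. Each edge has the form $(i,s-\lambda)\to(i+1,s)$, and so is the in-link of its head. If $|K|=2$, we require the wire between the two edges to be open.

Approaches exist. For either drift and any prescribed kinds of the layers $i$ and $i+1$, there are at least two choices of $i\in\{1,\dots,25\}$. So each ride can join different layers.

A *departure* is the mirror image of an approach. It leads from $\nu$ at charge $K$ to charge $0$. An approach is *realized* if, for suitable signs of its earlier bundles, there is a walk of the same length from the line of its first wire to the current tail of $\hat\nu$. Realized departures are defined symmetrically.

An approach with $|K|\le1$ whose nodes are settled is realized, by (S1)–(S3). For $|K|=1$, give the first bundle sign $-K$.

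**Lemma 4.3** *Let $\nu\Rightarrow\mu$ have drift $\kappa$ and end with a long edge. Suppose that $\nu$ is settled, $t(\nu)\ge2\lambda$, and all interior nodes with times in $[0,t(\nu)+3]$ are settled. Let $\sigma$ be a step in the bundle of $\mu$ with $h(\sigma)\ge p(\nu)-3H/2$. Suppose $[\hat\nu,\sigma\mid X]$ for some $X$ giving sign $-\kappa$ to the bundle of $\nu$.*

*Then there is an entry $\tau\succeq\sigma$ in the bundle of $\mu$ with $h(\tau)\le p(\mu)$. If $\tau$ does not belong to the wire of $\mu$, then $h(\tau)\le p(\mu)-7\lambda$.*

**Proof.** If $\sigma$ is not an entry, Lemma 4.1(b) gives an intermediate step $\rho$ outside the bundle of $\nu$. The chain $\hat\nu\succeq\rho\succeq\sigma$ has length at most $3H/2$. By Lemma 3.2(a), it changes bundle only once, so $\rho$ is in the bundle of $\mu$. Replacing $\sigma$ by $\rho$ and repeating, we reach an entry $\tau$.

Take an approach to $\nu$ with charge $-\kappa$, followed by the link. Let $\ell$ be the length of this route. The realized approach, followed by the arc to $\tau$, has length $\ell+p(\mu)-h(\tau)$. Now apply Lemma 3.3(a). ■

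**Lemma 4.4** *All approaches to a ready node, and all departures from it, are realized.*

**Proof.** It remains to treat an approach of charge $2\kappa$, where $\kappa=\pm1$. Let $\varepsilon\to\varepsilon'$ be its second edge. The part up to $\hat\varepsilon$ is realized.

By (S3), $[\hat\varepsilon,\hat\varepsilon'\mid X]$ holds for some $X$ giving sign $\kappa$ to the bundle of $\varepsilon'$. The mirror image of Lemma 4.3 gives an exit $\tau\preceq\hat\varepsilon$ with $h(\tau)\ge p(\varepsilon)$. Thus $h(\tau)=h(\hat\varepsilon)$. The wire of $\varepsilon$ is open, so by (Z) the ride to $\hat\varepsilon$ can be continued to $\tau$. From there take the arc to $\hat\varepsilon'$, and then the last ride. ■

**Lemma 4.5** (a) *Let $\nu$ be ready, and let $\tau$ be an entry for $\nu\Rightarrow\mu$, where $0\le t(\mu)\le s^*$. If $\tau$ belongs to the wire of $\mu$ and has height $p(\mu)$, then it lies on the line.*

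(b) *Let $\mu,\mu'$ belong to different layers of one wire, with no other node of these two layers between them. Let $\tau$ be an entry for $\nu\Rightarrow\mu$, and $\tau'$ an exit for $\mu'\Rightarrow\nu'$, where $\nu,\nu'$ are ready. If $\tau,\tau'$ lie on the line and have heights $p(\mu),p(\mu')$, then they occur in the same order as $\mu,\mu'$.*

**Proof.** Let $\kappa$ be the drift of $\nu\Rightarrow\mu$. For $K=\pm1$, the charge $K-\kappa$ is $0$ or $-2\kappa$. It is therefore compatible with the sign $-\kappa$ needed for an entry. Likewise, a link of drift $\kappa'$ that starts at charge $K$ ends at a charge compatible with sign $\kappa'$.

(a) Suppose $\tau$ lies on a stub $\pi$. Approach $\nu$ with charge $K-\kappa$ and take the arc to $\tau$. Lemma 3.3(b) gives $K(t(\pi)-t(\mu))\le0$ for both values of $K$. Hence $t(\pi)=t(\mu)$, which is impossible.

(b) Choose the sign $K$ for which the wire runs from $\mu'$ to $\mu$. Form a route as follows. Approach $\nu$ with charge $K-\kappa$, take the link to $\mu$, and ride to the next node in the layer of $\mu'$. This node has time $t(\mu')-3K$. Continue with the second link and a departure from $\nu'$, both shifted by $-3K$. Let $\ell$ be the length of this route.

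The shifted part has total drift $-K$, so it is longer by $3$ than the unshifted part. The steps $\tau,\tau'$ are distinct, since their heights differ. If their order were wrong, we could ride from $\tau$ to $\tau'$ and use the unshifted part. This walk would have length $\ell-3$, contrary to Lemma 3.3(a). ■

### 4.4 Propagation

The next lemma shows that one side of a cell forces the other.

**Lemma 4.6** *Let $\mu$ be interior with $10\lambda<t(\mu)\le s^*$. Suppose $\mu^\circ$ is settled and $\mu^\uparrow,\mu^\downarrow$ are ready. Then some step $\hat\mu$ satisfies (S1) and (S3).*

**Proof.** Put $\nu=\mu^\uparrow$ and $\nu'=\mu^\downarrow$. Let $\kappa,\kappa'$ be the drifts of the two links of $\mu$. Call a step $\rho$ *crossing* if $[\hat\nu,\rho\mid Z]$ and $[\rho,\hat\nu'\mid Z']$ for some $Z,Z'$, where $Z$ gives sign $-\kappa$ to the bundle of $\nu$ and $Z'$ gives sign $\kappa'$ to the bundle of $\nu'$. By (S3) for $\nu$ and $\nu'$, the step $\hat\mu^\circ$ is crossing.

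The drop from $\nu$ to $\nu'$ is less than $2H+7n$. By Lemma 3.2(a) and the girth of $\Gamma$, every crossing step outside the bundles of $\nu$ and $\nu'$ lies in the bundle of $\mu^\circ$ or of $\mu$. Each of its two arcs then has length at most $3H/2$.

For $K=\pm1$, take an approach to $\nu$ with charge $K-\kappa$, a side of the cell, and a departure from $\nu'$ with charge $K+\kappa'$. Let $X_K$ be the set of open steps in a state realizing the approach and the departure. Choose it so that the two end bundles have signs $-\kappa,\kappa'$, and both middle bundles have sign $K$. Lemma 3.3(c) gives:

$(*)$ In neither state is there a walk of length $p(\nu)-p(\nu')$ from the current tail of $\hat\nu$ to the current head of $\hat\nu'$.

Let $\xi\in\{\mu^\circ,\mu\}$, and let $\rho$ be a crossing step in the bundle of $\xi$. Lemma 4.3 and its mirror image give an entry $\tau_1$ for $\nu\Rightarrow\xi$ and an exit $\tau_2$ for $\xi\Rightarrow\nu'$ such that
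$$\tau_1\succeq\rho\succeq\tau_2,\qquad h(\tau_1)\le p(\xi)\le h(\tau_2).$$
All three steps therefore have height $p(\xi)$. By Lemma 4.3, Lemma 4.5(a) and (Z), they lie on the line of the wire of $\xi$.

Any entry and any exit on this line at this height must coincide. Otherwise, for one of the two signs, we could ride from the entry to the exit, contrary to $(*)$. Thus each middle bundle contains at most one crossing step. Such a step lies on the correct line at the correct height, and is both an entry and an exit.

It remains to find one in the bundle of $\mu$. By $(*)$, the relation $[\hat\nu,\hat\nu'\mid X_K]$ fails for both $K$. Since $\hat\mu^\circ$ is an entry and an exit, Lemma 4.1(a) shows that the relation holds for
$$X=X_{-1}\triangle\{\hat\mu^\circ\}.$$
Lemma 4.1(b) now gives a crossing step in $X\triangle X_{+1}$. This set avoids both end bundles, and it does not contain $\hat\mu^\circ$. The crossing step therefore lies in the bundle of $\mu$, and we take it as $\hat\mu$. ■

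**Lemma 4.7** *Let $s>10\lambda$. Suppose that all interior nodes with times in $[0,s+6]$ and all end nodes with times in $[0,s-1]$ are settled. Then the end nodes of time $s$ can be settled.*

**Proof.** By symmetry, consider $\mu=(0,s)$. Put $\alpha=(0,s-2\lambda)$ and $\beta=(1,s)$ in the same sheet. By (S3) for $\beta$, we have $[\hat\alpha,\hat\beta\mid X]$ for some $X$ giving sign $+1$ to the bundle of $\beta$.

Apply the mirror image of Lemma 4.3 to the edge $\mu\to\beta$ and the step $\hat\alpha$. We obtain an exit $\tau\preceq\hat\alpha$ with $h(\tau)\ge p(\mu)$. Unless $\tau$ belongs to the wire of $\mu$, we even have $h(\tau)\ge p(\mu)+7\lambda=p(\alpha)$.

Suppose this last inequality holds. By (Z), $\tau$ lies on the piece of $\hat\alpha$ and has height $p(\alpha)$. It is also an exit for $\alpha\Rightarrow\beta$. Let $\xi_8,\xi_{24}$ be the nodes of layers $8$ and $24$ on the wire of $\alpha$, at the time of $\alpha$. By Lemma 4.5(b), $\tau$ is chronologically before $\hat\xi_8$, and hence before $\hat\xi_{24}$.

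The in-link of $\xi_{24}$ has drift $+1$, so it gives an approach to $\alpha$ with charge $+1$. Follow it by $\alpha\Rightarrow\beta$ and a departure with charge $2$. In $\overline N'$ we can ride from $\hat\xi_{24}$ to $\tau$, take the arc to $\hat\beta$, and depart. This gives a walk as long as the route. But the bundle of $\alpha$ is closed, so this contradicts Lemma 3.3(c).

Thus $\tau$ belongs to the wire of $\mu$. The chain from $\hat\alpha$ to $\tau$ changes piece, so Lemma 3.2(a) gives $h(\tau)\le p(\alpha)-7\lambda=p(\mu)$. Equality follows. By the mirror image of Lemma 4.5(a), $\tau$ lies on the line.

Put $\hat\mu=\tau$. The chronological neighbors of $\mu$ are nodes $(25,s-3)$ and $(1,s)$ of its wire. Lemma 4.5(b), applied to their in-links and the out-link of $\mu$, gives (S2). ■

**Proof of Theorem 2.1(ii) and (iii):** We show by induction on $s=10\lambda,\dots,s^*$ that we can settle the seeds, all interior nodes with times in $[0,s]$, and all end nodes with times in $[0,s-\lambda]$. Lemma 4.2 gives the first case.

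Let $s>10\lambda$. For each interior node $\mu$ of time $s$, the nodes $\mu^\uparrow,\mu^\downarrow$ are ready and $\mu^\circ$ is settled. Lemma 4.6 supplies $\hat\mu$.

To check (S2), let $\mu'$ be the preceding interior node of the wire. On an upper wire, apply Lemma 4.5(b) to the in-link of $\mu$ and the out-link of $\mu'$. The latter is a single edge, so (S3) covers it even if $\mu'$ is a seed. Lower wires are symmetric. Finally, Lemma 4.7 settles the end nodes of time $s-\lambda$, unless they are seeds. This completes the induction.

Suppose $n_1=n_2=n$. Each line now contains at least $13n/3$ distinct steps. Steps are vertex-disjoint, so between any two consecutive steps there is a network arc, and these arcs can be chosen pairwise vertex-disjoint. Fewer than $5000$ of them were added in forming $\overline N'$. Hence at least $n$ belong to $N'$, which proves (ii).

Suppose $n\notin\mathbf Z$, so that $s^*=\lfloor2n\rfloor$. The in-link $\nu\to\mu$ of a node $\mu=(6,s^*)$ has drift $-1$ and length
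$$p(\nu)-p(\mu)\le H-s^*+9\lambda<H-\tfrac32n .$$
By (S3) and Lemma 4.1(c), $\hat\nu\succeq\hat\mu$. This chain changes bundle, so Lemma 3.2(a) bounds its length below by $H-3n/2$. The contradiction shows that $N'$ does not exist, which proves (iii). ■
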